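# Exact Recovery for System Identification under Periodic Attacks: The Critical Period Is the Peak Group Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how often a given stable linear system can be attacked before the sum-of-norms estimator stops identifying it. The attacks occur every $\Delta$ steps and take arbitrary values. Let $\tau$ be the peak group delay of the all-pass filter with the same poles as the system, and let $\rho$ be the spectral radius. We prove that every period $\Delta\ge\tau+1$ is tolerated, and that no period below $\tau-O(\sqrt\tau/(1-\rho))$ is. For fixed $\rho$, this locates the critical period of every system of order $n$ within $O(\sqrt n)$, and this error order is attained. Neither non-convex powers of the residuals nor subexponential reweighting lowers the threshold to first order. The same threshold governs systems driven by Gaussian inputs. The main tool is a construction of positive-real multiples of a stable polynomial whose degree is at most $\lceil\tau\rceil$.

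## 1. Introduction

Large, occasional disturbances prevent least squares from recovering a dynamical system exactly. Minimizing the sum of the norms of the residuals can remove their effect completely. Feng and Lavaei [1] studied this estimator under periodic attacks, and Feng, Yalcin and Lavaei [2] described its success through a null space property of the trajectory. Yalcin, Zhang, Lavaei and Arcak [3] sought conditions on the system itself, for both periodic and random attack times.

Later work has concentrated on random attack times, with extensions to nonlinear systems [4] and to the Huber loss [5]. For contractive systems and non-degenerate sub-Gaussian attacks, Kim and Lavaei [6] showed that the $\ell_1$ estimator tolerates biased attacks at any probability below $1/2$. Corrupted observations, as opposed to corrupted dynamics, are treated in [7].

Periodic attacks behave differently, because the attacker can use one attack to prepare the state for the next. Proposition 2 of [3] proposes an eigenvalue inequality for this case and suggests that $\Delta=2n$ suffices for stable systems. That inequality turns out not to be sufficient (Section 6). We ask which feature of an individual system sets its critical period. The answer is a standard quantity from filter design.

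The question reduces to finding multiples of a given polynomial that have bounded coefficients. Borwein, Erdélyi and Kós [8] showed that an $n$-fold zero at $1$ requires a degree of order $n^2$. Pritsker and Varga [9] characterized asymptotic approximation by weighted polynomials through the positivity of a signed measure. The density $N-D(\theta)$ in our construction is a measure of that kind. Their theorem concerns high powers of one fixed weight, whereas we need a statement for each finite spectrum, with no loss in the degree.

**Contributions:** For a stable matrix whose minimal polynomial has roots $\lambda_1,\dots,\lambda_\nu$, put
$$\tau=\max_\theta\sum_{j=1}^{\nu}\frac{1-|\lambda_j|^2}{|e^{i\theta}-\lambda_j|^2}.$$

**i)** The smallest tolerated period $\Delta^\star$ satisfies
$$\tau-\frac{48\pi\sqrt\tau}{1-\rho}\le\Delta^\star-1\le\lceil\tau\rceil$$
for every choice of norm. For Jordan blocks, the deficit has exactly the order $\sqrt\tau$.

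**ii)** Raising the residual norms to a fixed power $q\in(0,1)$ does not improve the threshold to first order. Neither do weights of subexponential ratio, even if they are chosen with knowledge of the attack times.

**iii)** With Gaussian inputs, both system matrices are recovered in finite time when $\Delta\ge\tau+3$. Recovery can be prevented whenever $\Delta<\Delta^\star$.

Sections 2 and 3 give the notation and the problem. Section 4 treats autonomous systems, Section 5 treats systems with inputs, and Section 6 gives examples. The proofs are in the Appendix.

## 2. Notation and Preliminaries

The symbol $\|\cdot\|$ denotes an arbitrary norm on $\mathbb R^n$ and the matrix norm it induces. We write $\lambda^*$ for the complex conjugate of $\lambda$. The true matrix $\bar A\in\mathbb R^{n\times n}$ has spectral radius $\rho<1$ and minimal polynomial $\chi(z)=\prod_{j=1}^\nu(z-\lambda_j)$. Generically, $\nu=n$.

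**Definition 1 (Peak Group Delay).** The group delay of the all-pass filter $\prod_j(1-\lambda_j^*z)/(z-\lambda_j)$ is
$$D(\theta)=\sum_{j=1}^\nu\frac{1-|\lambda_j|^2}{|e^{i\theta}-\lambda_j|^2}.$$
The peak group delay of $\bar A$ is $\tau=\max_\theta D(\theta)$.

The function $D$ is even because $\chi$ is real. It is a sum of $\nu$ Poisson kernels, so its mean is $\nu$ and
$$\nu\le\tau\le\nu\,\frac{1+\rho}{1-\rho}.$$

## 3. Problem Formulation

We observe $x_0,\dots,x_T$ generated by
$$x_{t+1}=\bar Ax_t+\bar d_t,\qquad x_0=0.$$
The set of attack times is $\mathcal K=\{t:\bar d_t\ne0\}$. The estimator is
$$\min_A\ \sum_{t=0}^{T-1}\|x_{t+1}-Ax_t\|.\tag{CO}$$
The $\ell_2$ and $\ell_1$ norms give the two estimators of [3]. We also consider the larger family
$$\min_A\ \sum_{t=0}^{T-1}w_t\|x_{t+1}-Ax_t\|^q,\qquad q\in(0,1],\quad w_t\in[1,W].\tag{NC}$$

**Definition 2 (Critical Period).** For an integer $\Delta\ge2$, an attack is $\Delta$-spaced if $\mathcal K=\{t_0,t_0+\Delta,\dots\}$ with $0\le t_0<\Delta$. The period $\Delta$ is *tolerated* if $\bar A$ solves (CO) for every $\Delta$-spaced attack and every $T$. The smallest tolerated period is denoted by $\Delta^\star$.

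Throughout, $N=\Delta-1$ is the number of clean transitions between consecutive attacks. Define
$$\gamma_N=\min\Big\{\max_j|a_j|\ :\ a\in\mathbb R^N,\ \ \bar A^N+\sum_{j=1}^Na_j\bar A^{N-j}=0\Big\},\tag{1}$$
with $\gamma_N=\infty$ for $N<\nu$. Multiplying the constraint by $\bar A$ shows that $\gamma_N$ is non-increasing in $N$.

A large value of $\gamma_N$ means that some free response stays small for $N$ steps and then becomes large.

**Lemma 1.** If $0<g<\gamma_N$, there exist $c,v\in\mathbb R^n$ such that $y_k=c^T\bar A^kv$ satisfies $y_N=1$ and $\sum_{k<N}|y_k|<1/g$.

Combining this lemma with the null space argument of [2] gives the following reduction.

**Proposition 1.** The period $\Delta$ is tolerated if and only if $\gamma_N\le1$. More precisely:

i) Suppose that $\gamma_N\le1$ and that the attack times are at least $\Delta$ apart. Then $\bar A$ solves (CO), and also (NC) with $W=1$. If $\gamma_N<1$ and $x_0,\dots,x_{T-1}$ span $\mathbb R^n$, it is the only solution.

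ii) If $\gamma_N>1$, there is a bounded $\Delta$-spaced attack under which the solutions of (CO) stay bounded away from $\bar A$ for all large $T$.

It remains to find where $\gamma_N$ crosses $1$.

## 4. Autonomous Systems

The first lemma is the main construction of the paper.

**Lemma 2.** For every integer $N\ge\tau$, there is a real polynomial $R(w)=1+a_1w+\dots+a_Nw^N$ such that
$$\bar A^N+\sum_{j=1}^Na_j\bar A^{N-j}=0\qquad\text{and}\qquad\operatorname{Re}R(e^{i\theta})>\tfrac12\ \text{ for all }\theta.$$
Its coefficients satisfy $|a_j|<1$. In particular, $\gamma_N<1$.

The condition $N\ge\tau$ makes a certain phase function monotone. Adding zeros on one level set of this phase gives a multiple with non-negative real part, which only yields $|a_j|\le2$. Averaging over all level sets raises the real part above $1/2$.

The second lemma shows that $\gamma_N$ grows very quickly as $N$ drops below $\tau$.

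**Lemma 3.** If $g\ge1$ and $\gamma_N\le g$, then
$$N\ge\tau-\frac{48\pi}{1-\rho}\sqrt{\tau(1+\log g)}.$$

Proposition 1, Lemma 2 and Lemma 3 with $g=1$ together give the main theorem.

**Theorem 1.** For every stable $\bar A$ and every norm,
$$\tau-\frac{48\pi\sqrt\tau}{1-\rho}\ \le\ \Delta^\star-1\ \le\ \lceil\tau\rceil.$$
If $\Delta\ge\tau+1$, then under any $\Delta$-spaced attack, $\bar A$ is the unique solution of (CO) as soon as $x_0,\dots,x_{T-1}$ span $\mathbb R^n$.

Thus $\Delta^\star/\tau\to1$ along any sequence of systems with $(1-\rho)^2\tau\to\infty$. The upper bound is an equality for nilpotent matrices. If the first attack vector is a cyclic vector of $\bar A$, the spanning condition holds for $T\ge n+\Delta$, which is the horizon proposed in [3].

The square-root correction cannot be improved in order.

**Proposition 2.** Fix $\rho\in(0,1)$, and let $\bar A$ be the $n\times n$ Jordan block with eigenvalue $\rho$. As $n\to\infty$,
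$$\Delta^\star=\frac{1+\rho}{1-\rho}\,n-\Theta(\sqrt n),$$
where the constants depend only on $\rho$.

Non-convex powers and reweighting are common ways to improve on $\ell_1$ minimization. Here they gain almost nothing.

**Theorem 2.** Let $q\in(0,1]$ and $W\ge1$, and suppose that
$$\Delta-1<\tau-\frac{48\pi}{1-\rho}\sqrt{\tau\Big(1+\frac{\log(4W\tau)}{q}\Big)}.$$
Then there is a bounded $\Delta$-spaced attack such that, for every $T>\Delta$ and all weights in $[1,W]$, every solution $\hat A$ of (NC) satisfies
$$\|\hat A-\bar A\|\ge\frac{1}{2\|\bar A^{\Delta-1}\|}.$$

For fixed $\rho$, the threshold therefore remains at least $(1-o(1))\tau$ whenever $q^{-1}\log(W\tau)=o(\tau)$. If $\|\bar A\|<1$, the error is exponentially large in $\Delta$.

This obstruction comes from the loss function. Suppose that one minimizes the *number* of non-zero residuals. Then $\bar A$ is a solution already for $N\ge\nu$: by (1), any matrix that removes the residual of an attack creates a residual in the preceding clean window.

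## 5. Systems with Input Sequence

We now consider $x_{t+1}=\bar Ax_t+\bar Bu_t+\bar d_t$, with $x_0=0$ and $u_t\in\mathbb R^m$, and the estimators
$$\min_{A,B}\ \sum_{t=0}^{T-1}\|x_{t+1}-Ax_t-Bu_t\|_\circ,\qquad\circ\in\{1,2\}.\tag{CO-In}$$
The inputs make the state at the next attack time random, so one might expect the threshold to change.

**Assumption 1.** The pair $(\bar A,\bar B)$ is controllable, and the attack is $\Delta$-spaced with a deterministic $t_0$. There is a filtration $(\mathcal F_t)$ such that $x_t$ is $\mathcal F_t$-measurable, while $u_t\sim\mathcal N(0,I_m)$ is $\mathcal F_{t+1}$-measurable and independent of $\mathcal F_t$. Moreover, $\sup_t\mathbb E\|x_t\|_2<\infty$.

The attacker may use all past and current inputs, and no symmetry is required of the attacks. Put $\xi_t=(x_t,u_t)$ and, for $N>\nu$,
$$\Gamma=\operatorname{diag}\Big(\sum_{k=0}^{N-2}\bar A^k\bar B\bar B^T(\bar A^T)^k,\ I_m\Big),\qquad\Lambda=\sup_t\mathbb E\|\Gamma^{-1/2}\xi_t\|_2.$$
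Controllability makes $\Gamma$ positive definite.

**Theorem 3.** Let $(\bar A,\bar B)$ be controllable.

i) Suppose that $\Delta\ge\tau+3$ and that Assumption 1 holds. Then $\bar\gamma:=\max\{\gamma_N,2^{-1/2}\}\le1-(1-\rho)/\Delta$. For $\delta\in(0,1)$, the pair $(\bar A,\bar B)$ is the unique solution of (CO-In) with probability at least $1-\delta$, provided that
$$T\ge C\,\frac{\Delta(n+m)}{(1-\bar\gamma)^2}\log\frac{\Delta\Lambda}{(1-\bar\gamma)\delta},$$
where $C$ is a universal constant.

ii) If $\Delta<\Delta^\star$, there is an attack satisfying Assumption 1 under which, almost surely, $(\bar A,\bar B)$ fails to solve (CO-In) for all large $T$.

Part i) uses the positive-real property in Lemma 2, and not only the coefficient bound. The size of the attacks enters the sample complexity only through a logarithm.

## 6. Numerical Examples

Dimension and spectral radius do not determine the critical period. The following three families have order $n$ and spectral radius tending to $\rho$.

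| System | Eigenvalues | $\lim\Delta^\star/n$ | Value at $\rho=0.9$ |
|---|---|---|---|
| Directed ring | $\rho e^{2\pi ij/n}$ | $1$ | $1$ |
| Diffusion on a path | $\rho\cos\frac{\pi j}{n+1}$ | $\frac{2}{\sqrt{1-\rho^2}}-1$ | $3.59$ |
| Cascade of identical compartments | $\rho$ (one Jordan block) | $\frac{1+\rho}{1-\rho}$ | $19$ |

For the path, $D(\theta)/n$ converges uniformly to $2\operatorname{Re}(1-\rho^2e^{2i\theta})^{-1/2}-1$, which is largest at $\theta=0$. The other two rows are immediate from Theorem 1.

Periods of length $2n$ can fail in small systems too. Take $\bar A=\operatorname{diag}(0.85,0.9,0.95)$, $\Delta=6$ and $v=(1,1,1)^T$. The sequences $c^T\bar A^kv$ are exactly the solutions of
$$y_{k+3}=2.7\,y_{k+2}-2.4275\,y_{k+1}+0.72675\,y_k.$$
The eigenvalue condition of [3, Proposition 2] is the inequality $|y_5|\le\sum_{k<5}|y_k|$ for the single solution that starts with $(0,0,1)$. It holds, since $7.30125\le8.5625$.

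The solution that starts with $(0,-1,0)$ continues with $2.4275$, $5.8275$ and $9.8414\ldots$. It violates the inequality, because the right side is $9.255$. The attack in the proof of Proposition 1 ii) therefore defeats (CO). Its attack vectors have no zero entries and so are cyclic, which means that the span condition of [3] also holds. Hence that proposition, as stated in the arXiv version, needs a stronger hypothesis. The condition $\Delta\ge\tau+1$ is one such hypothesis.

## 7. Discussion and Conclusion

The peak group delay determines the critical attack period to first order. This holds for every norm and for non-convex powers, and for the $\ell_1$ and $\ell_2$ estimators in the presence of Gaussian inputs. The tolerated fraction of periodically corrupted transitions is about $1/\tau$, whereas random attack times allow any fraction below $1/2$ under the assumptions of [6].

The sufficient condition applies in every dimension. The lower bound is informative only when $(1-\rho)^2\tau$ is large, and we have not optimized its constant. Some such restriction is needed, since a scalar system has $\Delta^\star=2$ however large $\tau$ is. We leave open the exact coefficient of $\sqrt n$ in Proposition 2.

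## Appendix

### A. Proof of Lemma 1

Choose $v$ whose minimal annihilating polynomial is $\chi$. Such a vector exists by the rational canonical form. Since $g<\gamma_N$, the vector $\bar A^Nv$ lies outside the compact convex set $\{\sum_{k<N}b_k\bar A^kv:|b_k|\le g\}$. Strict separation gives $c$ with $c^T\bar A^Nv>g\sum_{k<N}|c^T\bar A^kv|$. Rescaling $c$ completes the proof. ∎

### B. Proof of Proposition 1

Write $Z=A-\bar A$, so that the residual at time $t$ is $\bar d_t-Zx_t$. All sums are over $t<T$.

**Part i).** At the first attack time, $x_t=0$. At any later attack time, the preceding $N$ transitions are clean, and (1) gives $x_t=-\sum_ja_jx_{t-j}$ with $|a_j|\le\gamma_N$. These windows are disjoint, and $\|\cdot\|^q$ is subadditive. Hence
$$\sum_{t\in\mathcal K}\|Zx_t\|^q\le\gamma_N^q\sum_{t\notin\mathcal K}\|Zx_t\|^q.$$
The objective at $A$ therefore exceeds the objective at $\bar A$ by at least $(1-\gamma_N^q)\sum_{t\notin\mathcal K}\|Zx_t\|^q\ge0$. If $\gamma_N<1$, a solution must have $Zx_t=0$ at all clean times, and then at all times. This gives uniqueness when the states span $\mathbb R^n$.

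**Part ii).** We describe the attack for the general problem (NC). Take $c,v$ with $y_N=1$, where $y_k=c^T\bar A^kv$, and put $\vartheta=\sum_{k<N}|y_k|^q$. By the triangle inequality, there is a sign $s\in\{\pm1\}$ for which $d=sv-\bar A^\Delta v$ satisfies $\|d\|\ge\|v\|$. Set
$$\bar d_0=v,\qquad\bar d_{(j+1)\Delta}=s^jd\quad(j\ge0).$$
Then $x_{j\Delta+1+k}=s^j\bar A^kv$ for $0\le k\le N$.

Let $J=\lfloor(T-1)/\Delta\rfloor\ge1$, and omit the term $t=0$ of the objective, which is constant. At $Z_0=dc^T$ the remaining attack residuals vanish, so the objective is at most $(J+1)W\vartheta\|d\|^q$. At any $Z$, it is at least $J\|d-Z\bar A^Nv\|^q$. Comparing these bounds and using $\|d\|\ge\|v\|$, we find that every solution satisfies
$$\|\hat A-\bar A\|\,\|\bar A^N\|\ge1-\big[(1+1/J)W\vartheta\big]^{1/q}.\tag{2}$$
For $q=W=1$ and $\gamma_N>1$, Lemma 1 provides $\vartheta<1$. The right side of (2) then tends to $1-\vartheta>0$. ∎

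### C. Proof of Lemma 2

Placing zeros at the quantiles of a density is a standard device in weighted potential theory [10]. We average over all offsets of the quantiles, in the spirit of Aleksandrov's averaging of Clark measures.

Let
$$F(w)=\prod_j(1-\lambda_jw),\qquad\phi(\theta)=\sum_j\operatorname{Arg}(1-\lambda_je^{i\theta}),\qquad L=N-\nu.$$
Differentiation gives $2\phi'=\nu-D$. If $L=0$, then $D\le\nu$ has mean $\nu$, so $\phi$ is constant. In that case $F\equiv1$, and $R=1$ works.

Assume that $L\ge1$, and define $\Phi(\theta)=L\theta+2\phi(\theta)$. Its derivative $\Phi'=N-D$ is non-negative, real-analytic and not identically zero. Thus $\Phi$ is an increasing homeomorphism of $\mathbb R$, with $\Phi(\theta+2\pi)=\Phi(\theta)+2\pi L$. For $\alpha\in[0,2\pi]$, put
$$\theta_k(\alpha)=\Phi^{-1}(\alpha+2\pi k),\qquad P_\alpha(w)=F(w)\prod_{k=0}^{L-1}\big(1-e^{-i\theta_k(\alpha)}w\big).$$

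**Step 1: the argument of $P_\alpha$.** Let $S(a)=\operatorname{Arg}(1-e^{ia})$. This is the $2\pi$-periodic function equal to $(a-\pi)/2$ on $(0,2\pi)$. Consider
$$S(\Phi(\theta)-\alpha)-\phi(\theta)-\sum_kS(\theta-\theta_k(\alpha)).$$
Away from the points $\theta_k(\alpha)$ modulo $2\pi$, its derivative in $\theta$ is $\Phi'/2-\phi'-L/2=0$. At each of these points, the two jumps cancel. The expression is therefore a constant $\beta(\alpha)$. Integrating over $\theta$ shows that $\beta$ is continuous in $\alpha$.

It follows that $e^{i\beta(\alpha)}P_\alpha(e^{i\theta})$ has argument $S(\Phi(\theta)-\alpha)$. Consequently,
$$\operatorname{Re}\big[e^{i\beta(\alpha)}P_\alpha(e^{i\theta})\big]=|P_\alpha(e^{i\theta})|\,\Big|\sin\frac{\Phi(\theta)-\alpha}2\Big|.\tag{3}$$

**Step 2: the geometric mean of $|P_\alpha|$.** As $\alpha$ runs through $[0,2\pi]$, the points $\theta_k(\alpha)$ together sweep one period. A change of variables and the evenness of $D$ give
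$$\frac1{2\pi}\int_0^{2\pi}\sum_k\log\big|1-e^{i(\theta-\theta_k(\alpha))}\big|\,d\alpha=\frac1{2\pi}\int_0^{2\pi}\log\big|1-e^{i\theta}e^{i\psi}\big|\,\big(N-D(\psi)\big)\,d\psi.$$
By the Poisson formula for $z\mapsto\log|1-e^{i\theta}z|$, the right side equals $-\sum_j\log|1-e^{i\theta}\lambda_j|=-\log|F(e^{i\theta})|$. Hence, for every $\theta$,
$$\frac1{2\pi}\int_0^{2\pi}\log|P_\alpha(e^{i\theta})|\,d\alpha=0.\tag{4}$$

**Step 3: averaging.** Define
$$R_0(w)=\frac1{2\pi}\int_0^{2\pi}e^{i\beta(\alpha)}P_\alpha(w)\,d\alpha.$$
This is $F$ times a polynomial of degree at most $L$, and $|R_0(0)|\le1$.

The mean of $\log|\sin(a/2)|$ over a period is $-\log2$. By (4), the right side of (3) therefore has geometric mean $1/2$ in $\alpha$. It is continuous and vanishes at $\alpha\equiv\Phi(\theta)$, so it is not constant. The strict Jensen inequality gives $\operatorname{Re}R_0(e^{i\theta})>1/2$ for every $\theta$.

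Replace $R_0(w)$ by $\frac12[R_0(w)+R_0(w^*)^*]$. Since $F$ is real, all these properties persist, and the coefficients are now real. The mean value property gives $R_0(0)\in(1/2,1]$. Thus $R=R_0/R_0(0)$ satisfies $R(0)=1$ and $\operatorname{Re}R>1/2$ on the circle.

The polynomial $z^NR(1/z)$ is a multiple of $z^\nu F(1/z)=\chi(z)$, so it annihilates $\bar A$. Finally, let $b=\min_\theta\operatorname{Re}R(e^{i\theta})>1/2$. Carathéodory's coefficient estimate gives
$$|a_j|=\Big|\frac1\pi\int_0^{2\pi}\big(\operatorname{Re}R(e^{i\theta})-b\big)e^{-ij\theta}\,d\theta\Big|\le2(1-b)<1.\qquad∎$$

### D. Proof of Lemma 3

Put $\epsilon=1-\rho$, and assume that $\kappa=\tau-N>0$. Let $Q(z)=z^N+\sum_ja_jz^{N-j}$ be a multiple of $\chi$ with $|a_j|\le g$, and let $P(w)=w^NQ(1/w)$. After rotating the variable, we may assume that $D(0)=\tau$. The coefficients may now be complex, but their moduli are unchanged.

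Let $\mathcal B(z)=\prod_j(z-\lambda_j)/(1-\lambda_j^*z)$. The maximum principle, applied to $Q/\mathcal B$, gives
$$|Q(z)|\le g(N+1)|\mathcal B(z)|,\qquad|z|\le1.\tag{5}$$

**Step 1: decay of $\mathcal B$ near the peak.** For $\zeta=x+iy$, put $H(\zeta)=-\log|\mathcal B(e^{-\zeta})|$. Since $e^{-\epsilon}>\rho$, this function is harmonic on a neighborhood of $|\zeta|\le\epsilon$. It is odd in $x$ and positive for $x>0$, and $\partial_xH(iy)=D(-y)$.

With $x=\epsilon r\sin\psi$ and $y=\epsilon r\cos\psi$, expand
$$H=\sum_{k\ge1}b_kr^k\sin k\psi.$$
Here $b_1=\epsilon\tau$, and $b_2=0$ because $D'(0)=0$. Positivity of $H$ for $0<\psi<\pi$ and the bound $|\sin k\psi|\le k\sin\psi$ give $|b_k|\le kb_1$, as in Rogosinski's estimate for typically real functions. For $x\ge0$ and $r\le1/4$, we obtain
$$H\ge\tau x\Big(1-\sum_{k\ge3}k^2r^{k-1}\Big)\ge\tau x(1-16r^2).$$
Set $h=\epsilon\sqrt{\kappa/(32\tau)}\le\epsilon/4$. Then $H\ge(N+\kappa/2)x$ whenever $|\zeta|\le h$ and $x\ge0$.

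**Step 2: $P$ is small near $1$.** The function
$$V(\zeta)=\log\frac{|P(e^\zeta)|}{g(N+1)}$$
is subharmonic, and it is non-positive for $x\le0$. By (5) and Step 1, $V\le-\frac\kappa2\max\{x,0\}$ on $|\zeta|\le h$.

The mean of $\max\{x,0\}$ over the circle $|\zeta|=h$ is $h/\pi$. The Poisson kernel of this circle is at least $1/3$ at points with $|\zeta|\le h/2$. Therefore, with $\eta=h/(6\pi)$,
$$V(\zeta)\le-\kappa\eta,\qquad|\zeta|\le h/2.\tag{6}$$

**Step 3: comparison with $P(0)=1$.** We use a contour that touches the unit circle only at $1$, following an idea of Borwein and Erdélyi [11]. On the circle $w=(1+2e^{i\psi})/3$,
$$|1-w|^2=2(1-|w|^2)\le4(1-|w|).$$
Since $|P(w)|\le g/(1-|w|)$, the polynomial $f(w)=(1-w)^2P(w)/(4g)$ satisfies $|f|\le1$ on this circle.

On the arc $|\psi|\le h/2$, we have $|1-w|\le h/3$ and hence $|\operatorname{Log}w|\le h/2$. There, (6) gives $\log|f|\le\log(N+1)-\kappa\eta$. The distance from the origin to the center of the circle is half the radius. The arc therefore has harmonic measure at least $\frac13\cdot\frac h{2\pi}=\eta$ at the origin. Subharmonicity of $\log|f|$ and $f(0)=1/(4g)$ yield
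$$U:=\kappa\eta^2\le\log(4g)+\eta\log(N+1).$$

By the definitions of $h$ and $\eta$,
$$U=\frac{\epsilon^2\kappa^2}{1152\pi^2\tau},\qquad\eta^4=\frac{U\epsilon^2}{1152\pi^2\tau}\le\frac U{10^4\tau}.$$
Also, $\log(N+1)\le4\tau^{1/4}$. Thus
$$U\le\log(4g)+0.4\,U^{1/4}\le\log(4g)+0.1(U+3).$$
This implies $U\le2(1+\log g)$, which is the claimed bound on $\kappa$. ∎

### E. Proof of Proposition 2

Here $\tau=n(1+\rho)/(1-\rho)$. By Theorem 1, it suffices to show that $\Delta^\star\le\tau-c\sqrt n+2$ for some $c>0$ and all large $n$.

Let $\mathcal D_l$ be the $l\times l$ Toeplitz determinant with symbol $|e^{i\theta}-\rho|^{2n}$. Let $e_l$ be the least sum of squared coefficients of a monic multiple of $(z-\rho)^n$ of degree $n+l$. The Gram determinant formula gives $e_l=\mathcal D_{l+1}/\mathcal D_l$. The sequence $e_l$ is non-increasing, and $e_l\le2$ implies $\gamma_{n+l}\le1$.

We use two facts from Baik, Deift, McLaughlin, Miller and Zhou [12].

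- The number $\pi_l=(1-\rho^2)^{n^2}\mathcal D_l$ is the probability that the last passage time on an $n\times n$ grid, with independent geometric weights of parameter $\rho^2$, is at most $l$. In particular, $\pi_l\le1$.
- There are positive constants $b,x_0,\delta_0$, depending on $\rho$, with the following property. For large $n$ and $l=\frac{2\rho n}{1-\rho}-bxn^{1/3}$, uniformly over $x_0\le x\le\delta_0n^{2/3}$,
$$\log\pi_l=-x^3/12+O(x^4n^{-2/3})+O(\log x).$$

Let $l_0=\lfloor\tau\rfloor-n$ and $k=\lfloor c\sqrt n\rfloor$. If $e_{l_0-k}>2$, monotonicity gives $\pi_{l_0-2k}\le2^{-k}\pi_{l_0-k}\le2^{-k}$. On the other hand, the second fact gives
$$\log\pi_{l_0-2k}=-\Big(\frac{2c^2}{3b^3}+o(1)\Big)k.$$
These statements contradict each other when $c$ is small and $n$ is large. Hence $e_{l_0-k}\le2$, and $\Delta^\star-1\le\lfloor\tau\rfloor-k$. ∎

### F. Proof of Theorem 2

Let $g=(4W\tau)^{1/q}$. Lemma 3 shows that $\gamma_N>g$. The sequence provided by Lemma 1 then has $\vartheta=\sum_{k<N}|y_k|^q\le Ng^{-q}\le1/(4W)$. The corresponding attack in Appendix B does not depend on the weights. For $T>\Delta$, the right side of (2) is at least $1-2^{-1/q}\ge1/2$. ∎

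### G. Proof of Theorem 3

**Part i).** We proceed in four steps.

**Step 1: the bound on $\bar\gamma$.** Define $r$ by $1/r=1+(1-\rho)/(\tau+1)$. Each term of $D(\theta)$ is a positive harmonic function of its pole on the disc of radius $1-\rho$ around $\lambda_j$. By Harnack's inequality, the stable matrix $\bar A/r$ has peak group delay at most $\tau+2\le N$. Applying Lemma 2 to $\bar A/r$ gives $\gamma_N\le r\le1-(1-\rho)/\Delta$. The same bound holds for $2^{-1/2}$, because $\Delta\ge4$.

**Step 2: an energy inequality.** For $z=(c,e)\in\mathbb R^{n+m}$, define
$$G_0=e^T,\qquad G_k=c^T\bar A^{k-1}\bar B\quad(k\ge1),$$
$$\sigma_k^2=\sum_{l=0}^k\|G_l\|_2^2,\qquad\Sigma_k=\sum_{l=0}^k\sigma_l.$$
Take $R$ from Lemma 2 for the degree $N_0=\lceil\tau\rceil\le N-2$, and put $a_0=1$. The convolution $(a*G)_k$ vanishes for $k>N_0$. Parseval's identity with $\operatorname{Re}R>1/2$, followed by the Cauchy–Schwarz inequality with $|a_j|\le1$, gives
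$$\tfrac12\sigma_\infty^2\le\sum_{k=0}^{N_0}\langle(a*G)_k,G_k\rangle\le\sigma_{N_0}\Sigma_{N_0}\le\tfrac14(\sigma_{N_0}+\Sigma_{N_0})^2\le\tfrac14\Sigma_{N-1}^2.$$
Hence
$$\sigma_N\le2^{-1/2}\,\Sigma_{N-1}.\tag{7}$$
The map $z\mapsto\|z\|_\Sigma:=\Sigma_{N-1}$ is a norm, and $\|z\|_\Sigma\ge\sigma_{N-1}=\|\Gamma^{1/2}z\|_2$.

**Step 3: one direction.** Fix $z$ with $\|z\|_\Sigma=1$. Summing over $t<T$, put
$$M(z)=\sum_{t\notin\mathcal K}|z^T\xi_t|-\sum_{t\in\mathcal K}|z^T\xi_t|.$$
Let $t_j=t_0+j\Delta$, for $0\le j\le J$, be the attack times below $T$. Then $J\ge T/\Delta-2$. For $j\ge1$, let $M_j$ be the contribution of the times $t_{j-1}+1,\dots,t_j$, and let $M_0=-|z^T\xi_{t_0}|$. We have $M(z)\ge\sum_{j=0}^JM_j$.

Given $\mathcal F_{t_{j-1}+1}$, the variable $z^T\xi_{t_{j-1}+1+k}$ is Gaussian for $0\le k\le N$. Its variance is $\sigma_k^2$ and its mean is $y_k=c^T\bar A^kx_{t_{j-1}+1}$. By (1), $|y_N|\le\gamma_N\sum_{k<N}|y_k|$.

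For a standard Gaussian $\omega$, the function $\Psi(a,b)=\mathbb E|a+b\omega|$ is a norm on $\mathbb R^2$. It depends only on $|a|$ and $|b|$, so it is non-decreasing in each of them. Together with (7), this gives
$$\Psi(y_N,\sigma_N)\le\bar\gamma\,\Psi\Big(\sum_{k<N}|y_k|,\sum_{k<N}\sigma_k\Big)\le\bar\gamma\sum_{k<N}\Psi(y_k,\sigma_k).$$
Since $\Psi(y_k,\sigma_k)\ge\sqrt{2/\pi}\,\sigma_k$, the conditional mean of $M_j$ is at least $\mu:=(1-\bar\gamma)\sqrt{2/\pi}$. Also, $\mathbb EM_0\ge-1$.

Each $M_j$ is a Lipschitz function of the inputs in its block, with constant at most $\Sigma_N\le2$. It is therefore conditionally sub-Gaussian with parameter $2$ [13, Theorem 2.26]. For $J\mu\ge4$, the Chernoff bound gives
$$\mathbb P\big(M(z)\le J\mu/2\big)\le\exp(-J\mu^2/256).\tag{8}$$

**Step 4: all directions.** By Markov's inequality, $\sum_{t<T}\|\Gamma^{-1/2}\xi_t\|_2\le2T\Lambda/\delta$ with probability at least $1-\delta/2$. On this event, $M$ is Lipschitz with respect to $\|\cdot\|_\Sigma$, with constant $2T\Lambda/\delta\le4J\Delta\Lambda/\delta$.

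Cover the unit sphere of this norm at the scale $\varepsilon=\mu\delta/(8\Delta\Lambda)$ by at most $(1+2/\varepsilon)^{n+m}$ of its points. Under the stated bound on $T$, inequality (8) and a union bound show that $M>J\mu/2$ at all these points, with probability at least $1-\delta/2$. Hence, with probability at least $1-\delta$, we have $M(z)>0$ for every $z\ne0$.

Let $Z=[A-\bar A,\ B-\bar B]\ne0$. For $\circ=1$, sum $M$ over the rows of $Z$. For $\circ=2$, average $M(Z^T\omega)$ over a standard Gaussian vector $\omega$. In both cases,
$$\sum_{t\notin\mathcal K}\|Z\xi_t\|_\circ>\sum_{t\in\mathcal K}\|Z\xi_t\|_\circ.$$
By the triangle inequality, $(A,B)$ has a strictly larger objective than $(\bar A,\bar B)$.

**Part ii).** Since $\gamma_N>1$, we may take $v,s,d,Z_0$ and $\vartheta<1$ from Appendix B, with $q=1$. For a constant $K>0$, let the attack at time $j\Delta$ set $x_{j\Delta+1}=s^jKv$. These attacks are almost surely non-zero, and Assumption 1 holds.

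Each state is $K$ times the state in Appendix B plus the response to the inputs since the last attack. Over the $j$-th full period, the objective at $(\bar A,\bar B)$ therefore exceeds the objective at $(\bar A+Z_0,\bar B)$ by at least
$$K(1-\vartheta)\|d\|_\circ-Y_j.$$
Here $Y_j$ is a fixed sum of norms of linear functions of that period's inputs. The variables $Y_j$ are independent, identically distributed and integrable, and they do not depend on $K$. The last, incomplete period contributes at least $-K\|d\|_\circ-Y_{J+1}$, which is $o(J)$ almost surely.

Choose $K$ with $K(1-\vartheta)\|d\|_\circ>\mathbb EY_1$. The strong law of large numbers completes the proof. ∎
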